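# The Typical Number of Minima and Saddles of Wide Deep Networks Under Generalized $L_2$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving every weight of a neural network its own random $L_2$ penalty, as proposed by Mehta, Chen, Tang and Hauenstein, makes the stationary points of the loss isolated. We determine how many local minima result and how high they lie. Consider a linear network with $H\ge2$ hidden layers of width $d\to\infty$, fixed generic data, and penalty coefficients uniform on $[0,\delta]$. With high probability and up to logarithmic factors, it has $d^{(M+I)\lfloor H/2\rfloor}$ real stationary points of index $I$, where $M$ is the output dimension times the rank of the inputs. Almost all local minima lie at height $d^{-\lceil H/2\rceil/(H+1)}$ above the least-squares error, whereas the global minimum lies at height $d^{-H/(H+1)}$. We extend the count to smooth minima of ReLU networks. We also find the rate per layer at which a small perturbation of ordinary weight decay breaks a flat minimum into isolated ones.

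## I. Introduction

Deep networks are trained by local methods on non-convex loss functions, and much of the theory of deep learning tries to explain why this works. One influential explanation is statistical. Choromanska et al. [2] replaced the loss by the energy of a spherical spin glass, whose stationary points can be counted by index and by height [3]. In that picture local minima are numerous, but nearly all of them lie in a narrow band a little above the global minimum. The replacement, however, rests on independence assumptions that networks do not satisfy.

Mehta, Chen, Tang and Hauenstein [1] posed the counting problem for an actual network. They removed the continuous symmetries of a deep linear network by a random regularization, and asked how many stationary points, and in particular minima, a typical loss surface then has. They gave upper bounds exponential in the number of weights. At width two they computed all stationary points, tabulated their indices, and found minima that are not global. In this paper we answer their question for wide networks, for minima and for saddles of every fixed index.

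### A. Deep Linear Networks

Fix data $X\in\mathbb R^{d_x\times m}$, $X\neq0$, and $Y\in\mathbb R^{d_y\times m}$. Let $H\ge2$ be the number of hidden layers, and put $L=H+1$, $d_0=d_x$ and $d_L=d_y$. The network with weights $W_i\in\mathbb R^{d_i\times d_{i-1}}$ has output $F(W)=W_L\cdots W_1X$. We index the individual weights $w_e$ by the edges $e$ of the network. The generalized $L_2$ loss is

$$\mathcal L^\Lambda(W)=\tfrac12\|F(W)-Y\|^2+\tfrac12\sum_e\lambda_ew_e^2 .$$

As in the gradient equations solved in [1], the $\lambda_e$ are independent and uniform on $[0,\delta]$, with $\delta>0$ fixed. The *index* of a stationary point is the number of negative eigenvalues of its Hessian.

The output lies in the space $\mathcal F=\{BX: B\in\mathbb R^{d_y\times d_x}\}$, which has dimension

$$M=d_y\operatorname{rank}X .$$

Let $\hat Y$ be the orthogonal projection of $Y$ on $\mathcal F$, and let $R=F(W)-\hat Y$. Subtracting the least-squares error from $\mathcal L^\Lambda$ leaves the *excess loss*

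$$\mathcal E(W)=\tfrac12\|R\|^2+\tfrac12\sum_e\lambda_ew_e^2 .$$

Choose rows $X_j$, $j\in J$, that form a basis of the row space of $X$, and write $\hat Y=BX_J$. We call the data *generic* if, for some such $J$, no entry $b_{oj}$ of $B$ vanishes. For every $X$ this holds for almost all $Y$.

### B. Earlier Works

Without regularization, every local minimum of a deep linear network is global [4], [5]. With ordinary weight decay, the stationary points and minimizers of deep matrix factorization are described in [6], [7]. They come in continuous families.

For the generalized regularization, [1] bounds the number of isolated complex stationary points by $(2H+1)^n$, where $n$ is the number of weights. At width $d$ this is $e^{\Theta(d^2)}$. Bharadwaj and Hoşten [8] improved the bound to $(1+4d_y)^{d_1}$ for one hidden layer and one data point. Bottman, Cooper and Lerario [9] deduced from [10] that the loss is generically a Morse function for every smooth activation.

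Kac–Rice methods give mean counts of minima for shallow statistical models with random data [11], [12]. For unregularized ReLU networks, [13] shows that most activation regions contain no bad differentiable minimum. To our knowledge, the order of magnitude of the typical number of minima was not known in the model of [1] for any $H\geq 2$.

Several ingredients below are familiar.

- The rescaling in Proposition 1 is the Carathéodory argument behind sparsity theorems for global minimizers; see [14] and, for deep networks, [15].
- The concave penalty $|c|^{2/L}$ on parallel branches appears in [14], [16].
- Splitting a neuron to find descent directions goes back to [17].
- The logarithmic number of undominated points in a random sample is classical [18].

### C. Our Contribution

For hidden layers of equal width $d$, and up to powers of $\log d$, the results are as follows.

1. With high probability there are $d^{(M+I)\lfloor H/2\rfloor}$ real stationary points of index $I$ (Theorem 1). Unequal widths are also covered.
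2. All but a vanishing fraction of the local minima have excess loss $d^{-\lceil H/2\rceil/(H+1)}$. The global minimum has excess loss $d^{-H/(H+1)}$ (Theorem 2).
3. On suitable linearly independent inputs, ReLU and leaky ReLU networks have $d^{md_y\lfloor H/2\rfloor}$ smooth local minima. For $H=2$ this is also the number of all local minima (Theorem 3).
4. A small random perturbation of ordinary weight decay breaks a flat minimum of rank $r$ into $d^{r(r+1)H/4+O(1)}$ minima on average, where the $O(1)$ does not depend on $H$. This holds under a general position hypothesis (Theorem 4).

Section II describes the stationary points of low index. Sections III–VI prove the four theorems, and Section VII discusses them.

## II. Stationary Points of Low Index

### A. Isolated Stationary Points

**Lemma 1.** *Let $f$ be a polynomial on $\mathbb R^n$ and $\mathcal M$ a smooth semialgebraic submanifold. For almost all $\lambda$, every critical point of $f+\frac12\sum\lambda_ew_e^2$ on $\mathcal M$ is nondegenerate. Their number is then bounded in terms of $f$ and $\mathcal M$ only.*

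*Proof.* Lerario's theorem ([10]; see [9, Section 4]) states that, for any smooth function and submanifold, nondegeneracy holds for a residual set of $\lambda$. Here the exceptional set is semialgebraic with empty interior, so it has measure zero. A discrete semialgebraic set is finite, and the finite members of a semialgebraic family have bounded size [19]. ∎

A *subnetwork* is obtained by deleting hidden neurons. Almost surely Lemma 1 applies to the loss of every subnetwork, including the whole network, and we assume this throughout. The local minima are then exactly the stationary points of index $0$.

### B. Active Neurons

A hidden neuron is *active* if one of its weights is nonzero. The active neurons, together with all inputs and outputs, form the *active subnetwork*. We write $k_i$ for its width in layer $i$.

Multiplying the incoming weights of a neuron by $s>0$ and its outgoing weights by $1/s$ preserves $F$. Hence at a stationary point

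$$\sum_{e\text{ entering }u}\lambda_ew_e^2=\sum_{e\text{ leaving }u}\lambda_ew_e^2\tag{1}$$

for every hidden neuron $u$. In particular, $W\ne0$ implies $k_i\ge1$ for all $i$.

The gradient of the squared error with respect to the product $W_{i+1}W_i$ is

$$G_i=(W_L\cdots W_{i+2})^\top RX^\top(W_{i-1}\cdots W_1)^\top .$$

**Lemma 2.** *A stationary point of a subnetwork, extended by zeros, is stationary for the whole network. Its Hessian is the direct sum of the Hessian of the subnetwork, the numbers $\lambda_e$ for edges between two outside neurons, and one form*

$$\sum_\alpha\lambda_\alpha y_\alpha^2+\sum_\beta\lambda_\beta z_\beta^2+2z^\top G_iy\tag{2}$$

*for each outside neuron in each layer $i$. Here $y$ and $z$ are the weights of that neuron from and to the subnetwork.*

*Proof.* The output is a sum of monomials, one for each path from an input to an output. A path that leaves the subnetwork uses at least two outside edges. It uses exactly two only if it visits exactly one outside neuron. Such a neuron adds $zy^\top$ to $W_{i+1}W_i$. ∎

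**Proposition 1 (Bounded active width).** *At a stationary point of index $I$, we have $k_i\le M+I$ in every hidden layer.*

*Proof.* Multiply both the incoming and the outgoing weights of each active neuron $u$ in layer $i$ by $\sqrt{1+x_u}$. This defines an immersion $x\mapsto W(x)$ near $0\in\mathbb R^{k_i}$. Every path meets layer $i$ once, so

$$F(W(x))=F(W)+Tx\tag{3}$$

for a linear map $T:\mathbb R^{k_i}\to\mathcal F$. The penalty is affine in $x$. The Hessian form of the loss therefore vanishes on a subspace of dimension $\dim\ker T$. By nondegeneracy it is positive definite on a subspace of codimension $I$. Thus $k_i-M\le\dim\ker T\le I$. ∎

Let $u$ and $v$ be neurons in the same layer. Relative to a subnetwork, $v$ *dominates* $u$ if each edge joining $v$ to the subnetwork has a smaller coefficient than the corresponding edge of $u$.

**Proposition 2 (Few dominating neurons).** *At a stationary point of index $I$, an active neuron is dominated, relative to the active subnetwork, by at most $I$ inactive neurons.*

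*Proof.* Suppose that the inactive neurons $v_1,\dots,v_s$ dominate $u$. Give $v_a$ the weights of $u$ multiplied by $\theta_a$, and multiply the weights of $u$ by $\sqrt{1-\|\theta\|^2}$. The output does not change. The penalty changes by $-\sum_a\gamma_a\theta_a^2$, with every $\gamma_a>0$. Hence $s\le I$. ∎

*Example-1:* Let $d_x=d_y=1$, so that $M=1$. A nonzero local minimum is supported on one path, with coefficients $\lambda_1,\dots,\lambda_L$. The gradient equations give $G_i^2=\lambda_i\lambda_{i+1}$ on this path. So the forms (2) are positive definite exactly when every exchange of one neuron increases $\lambda_1\cdots\lambda_L$. The minima are thus metastable states of a random chain with $d_i$ states at site $i$; compare the Ising chain of [20].

## III. The Number of Stationary Points of Each Index

From now on $H$, $\delta$, $I$ and the data are fixed, and constants may depend on them. We let $d=\max_{1\le i\le H}d_i$ tend to infinity, with $d_{\min}=\min_{1\le i\le H}d_i\ge d^\gamma$ for a fixed $\gamma>0$. We write $a\lesssim b$ if $a\le(\log d)^Cb$ for a constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. "With high probability" (w.h.p.) means with probability tending to one.

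A *cover* is a set $S\subseteq\{1,\dots,H\}$ that contains at least one of any two consecutive hidden layers. Put

$$D=\prod_{i=1}^Hd_i,\qquad\tau=\min_{S\text{ a cover}}\ \prod_{i\in S}d_i .$$

For equal widths, $\tau=d^{\lfloor H/2\rfloor}$. Let $\mathcal N_I$ be the number of real stationary points of index $I$.

**Theorem 1 (Index-resolved count).** *For generic data and every $I\ge0$,*

$$\mathcal N_I\approx\tau^{M+I}$$

*with high probability. Moreover, $\mathbb E\,\mathcal N_I\approx\tau^{M+I}$.*

Throughout this section, $K=M+I$.

### A. The Upper Bound

The next lemma shows that the active neurons in a cover almost determine all the others. Fix $k$. Call a subnetwork *admissible* if its hidden widths lie between $1$ and $k$ and none of its hidden neurons is dominated by more than $I$ outside neurons.

**Lemma 3.** *With probability $1-O(e^{-c\log^2d})$, for every cover $S$ and every choice of neurons in the layers of $S$, at most $(\log d)^C$ admissible subnetworks agree with that choice.*

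*Proof.* Fix $S$, the choice, and a hidden layer $i\notin S$. Both neighboring layers of the subnetwork are then known. Each neuron $u$ of layer $i$ has the same bounded number $q$ of edges to them. After division by $\delta$, their coefficients form independent uniform points of $[0,1]^q$. Let $\pi(u)$ be the product of the coordinates of the point of $u$.

Given this point, the number of neurons that dominate $u$ is binomial with parameters $d_i-1$ and $\pi(u)$. If $u$ belongs to an admissible subnetwork, that number is less than $k+I$. When $\pi(u)\ge\log^2d/d_i$, this has probability $O(e^{-c\log^2d})$.

A product of $q$ independent uniform variables satisfies

$$\mathbb P(\pi\le s)=s\sum_{j<q}\frac{\log^j(1/s)}{j!},\qquad 0<s\le1.\tag{4}$$

So the number of $u$ with $\pi(u)<\log^2d/d_i$ is binomial with mean $O(\log^{q+1}d)$. It exceeds $\log^{q+2}d$ with probability $O(e^{-c\log^2d})$.

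Take a union bound over the polynomially many choices and neurons. Each layer outside $S$ then offers at most $\log^{q+2}d$ candidates, of which at most $k$ are used. ∎

By Propositions 1 and 2, the active subnetwork of a nonzero stationary point of index $I$ is admissible with $k=K$. An optimal cover allows $O(\tau^K)$ choices. By Lemma 1, each subnetwork of bounded width has a bounded number of stationary points. Hence $\mathcal N_I\lesssim\tau^K$ on the event of Lemma 3.

Proposition 1 alone gives $\mathcal N_I=O(D^K)$ almost surely, so the exceptional event contributes $o(1)$ to the mean. This proves both upper bounds in Theorem 1.

**Remark 1.** Domination depends only on the order of the coefficients. The upper bounds therefore hold for all data and for independent coefficients with any common density on $(0,\infty)$.

### B. Stationary Points Near Disjoint Paths

Make a list of $K$ input–output pairs that contains every pair $(j,o)\in J\times\{1,\dots,d_y\}$, with one pair repeated $I$ additional times. Given scales $t_1,\dots,t_L>0$, put

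$$p=(t_1\cdots t_L)^{1/L},\qquad\kappa_e=\lambda_e/t_i\quad\text{for }e\text{ in }W_i .$$

**Lemma 4.** *There is a constant $A$ with the following property. Suppose that $p\le1/A$, and that $K$ paths with no common hidden neuron join the listed pairs. Assume that*

1. *$\kappa_e\in[1,2]$ on the paths;*
2. *$\kappa_e\ge A$ on all other edges of the subnetwork they span;*
3. *$\kappa_e\kappa_{e'}\ge A$ whenever $e$ goes from this subnetwork to an outside neuron and $e'$ goes from that neuron to the subnetwork.*

*Then this subnetwork is the active subnetwork of a stationary point of index $I$.*

*Proof.* Substitute $W_i=\sqrt{p/t_i}\,V_i$. These factors multiply to $1$, so

$$\mathcal E/p=\tfrac1{2p}\|F(V)-\hat Y\|^2+\tfrac12\sum_e\kappa_ev_e^2 .$$

Call the edges in condition 2 *cross edges*. With an auxiliary unknown $Z\in\mathcal F$, the gradient equations of the subnetwork are

$$\begin{aligned}\kappa_ev_e+\langle Z,\partial_eF\rangle&=0&&\text{on path edges},\\ v_e+\kappa_e^{-1}\langle Z,\partial_eF\rangle&=0&&\text{on cross edges},\\ F(V)-\hat Y&=pZ.\end{aligned}\tag{5}$$

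*The limiting system.* Set $p=0$, and set $\kappa_e^{-1}=0$ on cross edges. The cross weights then vanish. What remains is the Lagrange system for the penalty on the paths, subject to $F(V)=\hat Y$.

Let $c_a$ and $\pi_a$ be the products of the $v_e$ and of the $\kappa_e$ along path $a$. Take its first $H$ weights positive, and give the last the sign of the corresponding $b_{oj}$. On its $i$th edge write

$$\kappa_ev_e^2=(\pi_ac_a^2)^{1/L}\exp\theta_{ai},\qquad\sum_i\theta_{ai}=0 .$$

In the coordinates $(c,\theta)$ the penalty is $\frac12\sum_a(\pi_ac_a^2)^{1/L}\sum_i\exp\theta_{ai}$. The constraint says that the $c_a$ of the paths from $j$ to $o$ sum to $b_{oj}$. It has full rank and leaves $I$ free directions in $c$.

There is a constrained critical point with $\theta=0$ and with $c_a$ proportional to $\pi_a^{1/(L-2)}$ among the paths of the repeated pair. Its Hessian has no mixed terms between $c$ and $\theta$, and is positive definite in $\theta$. It is negative definite in $c$, because $|c|^{2/L}$ has negative second derivative for $L\ge3$. The point is therefore nondegenerate of index $I$, and the Jacobian of the limiting system is invertible there.

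*Perturbation.* The path coefficients $\kappa_e$ range over a compact set. For large $A$, the Implicit Function Theorem thus gives a solution of (5) uniformly close to the limiting one. In particular, $V$ and $Z$ are bounded.

The Hessian of the subnetwork at this solution, evaluated on $h$, is

$$\Big(\sum_{\rm path}\kappa_eh_e^2+\langle Z,\nabla^2F[h,h]\rangle\Big)+\Big(\sum_{\rm cross}\kappa_eh_e^2+p^{-1}\|\nabla F\,h\|^2\Big).$$

The first form is bounded. The map $h\mapsto(h_{\rm cross},\nabla F\,h)$ is onto, with singular values bounded away from zero. On its kernel, the Hessian is close to the constrained Hessian above. On the orthogonal complement, it is at least $cA-C$. The mixed block is bounded. Taking a Schur complement shows that, for large $A$, the Hessian is nondegenerate of index $I$.

*Outside neurons.* In the rescaled problem, the forms (2) have $\kappa$ in place of $\lambda$, and their matrices $G_i$ are computed from $V$ and $Z$. These matrices are bounded. By condition 3, the diagonal part of (2) is at least $2\sqrt A\,\|y\|\|z\|$. So all these forms are positive definite for large $A$, and Lemma 2 completes the proof. ∎

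### C. The Lower Bound

*Choice of scales.* Put $\beta_i=\log d_i$. Minimize $a_1+\dots+a_L$ subject to

$$a_1,\dots,a_L\ge0,\qquad a_i+a_{i+1}\ge\beta_i\quad(1\le i\le H).$$

The constraint matrix is totally unimodular. By duality, the minimum is the largest sum of the $\beta_i$ over pairwise nonconsecutive hidden layers, which is $\log(D/\tau)$. Moving $a_1$ onto $a_2$ and $a_L$ onto $a_H$, we may take $a_1=a_L=0$.

For $1\le i\le j\le H$, this minimizer satisfies

$$\sum_{h=i}^j\beta_h-\sum_{h=i+1}^ja_h\ge\log d_{\min}.\tag{6}$$

This is clear for $i=j$. For $i<j$, replacing $a_{i+1},\dots,a_j$ by $\max(\beta_i,\beta_{i+1}),\beta_{i+2},\dots,\beta_j$ preserves feasibility, so optimality gives (6).

Set $t_i=e^{-a_i}/\log^2d$, so that $p\to0$. Call a path *cheap* if it satisfies condition 1 of Lemma 4. The mean number of cheap paths from a given input to a given output is

$$\mu=D\prod_i(t_i/\delta)=\tau\,(\delta\log^2d)^{-L}.$$

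*Overlaps.* Fix two input–output pairs, possibly equal. Consider pairs of cheap paths joining them whose hidden neurons agree exactly in a nonempty set $U$ of layers. Their mean number is at most

$$\mu^2\Big/\Big(\prod_{i\in U}d_i\prod_{\text{shared edges}}t_i/\delta\Big).$$

A shared edge either joins two layers of $U$ or belongs to $W_1$ or $W_L$. Apply (6) to each maximal interval of $U$, and use $a_1=a_L=0$. The denominator is then at least $c\,d_{\min}/\log^{2L}d$, which tends to infinity.

So the mean number of overlapping pairs is $o(\mu^2)$. Paths with no common hidden neuron are cheap independently. By Chebyshev's inequality, each listed pair is w.h.p. joined by $(1+o(1))\mu$ cheap paths. By Markov's inequality, w.h.p. only $o(\mu^2)$ pairs of these overlap. Hence there are w.h.p. $(1+o(1))\mu^K$ disjoint $K$-tuples of cheap paths.

*The other two conditions.* Condition on one disjoint tuple being cheap. This does not affect any other edge. Condition 2 fails with probability $O(\max t_i)=o(1)$. Since $t_it_{i+1}\le1/(d_i\log^4d)$, equation (4) shows that a given outside neuron in layer $i$ violates condition 3 with probability $O(1/(d_i\log^3d))$. So condition 3 also fails with probability $o(1)$.

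By Markov's inequality, w.h.p. only $o(\mu^K)$ tuples fail. A subnetwork arises from a bounded number of tuples. Lemma 4 now gives $\mathcal N_I\ge c\mu^K$ w.h.p., and the lower bound on the mean follows. This completes the proof of Theorem 1. ∎

## IV. Loss Function at the Local Minima

The next theorem concerns almost all local minima, whether or not they resemble those of Lemma 4.

**Theorem 2 (The band of local minima).** *For generic data, the following hold with high probability.*

1. *All but a vanishing fraction of the local minima satisfy $\mathcal E\approx(\tau/D)^{1/L}$.*
2. *The global minimum satisfies $\mathcal E\approx D^{-1/L}$.*

At a stationary point, differentiating along the scaling of a single matrix $W_i$ gives

$$P:=\sum_{e\text{ in }W_i}\lambda_ew_e^2=-\langle R,F\rangle .\tag{7}$$

Thus $P$ does not depend on $i$, and $\mathcal E=\frac12\|R\|^2+\frac L2P$. Since $P\ge0$, we also have $\|F\|\le\|\hat Y\|$.

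### A. The Penalty and the Residual

**Proposition 3.** *With high probability, every local minimum has $P\lesssim(\tau/D)^{1/L}$.*

*Proof.* Fix neurons $\alpha$ and $\beta$ in layers $i-1$ and $i+1$. Count the neurons of layer $i$ whose edges to $\alpha$ and $\beta$ both have coefficient at most $\log d/\sqrt{d_i}$. This count is binomial with mean $\delta^{-2}\log^2d$. So w.h.p. it exceeds $M$ for all $i,\alpha,\beta$ at once.

At a local minimum, one of these neurons is inactive by Proposition 1. Positivity of its form (2) gives $|(G_i)_{\beta\alpha}|\le\log d/\sqrt{d_i}$ when $\alpha$ and $\beta$ lie in the active subnetwork. All other entries of $G_i$ vanish. Hence

$$\|G_i\|\lesssim d_i^{-1/2}.\tag{8}$$

The weights themselves may be very large, so we pass from (8) to $P$ by an identity that involves only gradients and the output. Close the network into a cycle by setting $W_0=XR^\top$. For $1\le a\le b\le L$, let

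$$C_{[a,b]}=W_{a-1}\cdots W_1W_0W_L\cdots W_{b+1}$$

be the cyclic product that omits $W_a,\dots,W_b$. Then $C_{[i,i+1]}=G_i^\top$. Also, $C_{[i,i]}^\top$ is the gradient of the squared error in $W_i$. Its entries are $-\lambda_ew_e$, so $\|C_{[i,i]}\|\le\sqrt{\delta P}$.

Split $\{1,\dots,L\}$ into consecutive intervals $B_1,\dots,B_n$. Each factor in the following product resumes the cycle where the previous one stopped, so

$$(W_L\cdots W_1)\,C_{B_1}\cdots C_{B_n}=(W_L\cdots W_1W_0)^n=(FR^\top)^n .\tag{9}$$

Since $C_{B_1}$ begins with $X$, the first factor may be replaced by the bounded matrix $FX^+$, where $X^+$ is the pseudoinverse. By (7), $FR^\top$ has trace $-P$, and hence an eigenvalue of modulus at least $P/d_y$. Therefore $P^n\le C\prod_j\|C_{B_j}\|$.

Let $S$ be an optimal cover, and let $s$ be the number of hidden layers outside it. The intervals $[i,i+1]$ for these layers are disjoint. Complete them to a partition with $L-2s$ singletons, so that $n=L-s$. By (8),

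$$P^{L-s}\lesssim(\tau/D)^{1/2}\,P^{(L-2s)/2},$$

which gives $P^L\lesssim\tau/D$. ∎

**Proposition 4.** *If a local minimum has $k_i=M$ in some hidden layer, then $\|R\|^2\le3P$.*

*Proof.* For index $0$, the map $T$ in (3) is injective, so here it is onto $\mathcal F$. Since $L\ge3$, some weight matrix does not touch layer $i$. In $W(x)$, multiply that matrix by $1+s$. The output becomes $(1+s)(F+Tx)$, and the part of the loss of degree two in $(x,s)$ is

$$\tfrac12\|Tx+sF\|^2+s\langle R,Tx\rangle+\tfrac12s^2P .$$

Choose $Tx=-s(F+R)$. By (7) the value is $\frac12s^2(3P-\|R\|^2)$, and it must be nonnegative. ∎

### B. Proof of Theorem 2

*Upper bounds.* Fix a layer $i$ in an optimal cover. By Lemmas 1 and 3, the number of local minima with $k_i<M$ is $\lesssim\tau^M/d_i$. By Theorem 1, this is a vanishing fraction. All other minima have $\mathcal E\lesssim(\tau/D)^{1/L}$ by Propositions 3 and 4.

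For the global minimum, build one path for each pair $(j,o)\in J\times\{1,\dots,d_y\}$. At each hidden layer, follow the cheapest edge to a neuron not yet used. W.h.p. this edge has coefficient at most $\log d/d_i$, so the coefficients along each path have product $\pi_{oj}\lesssim1/D$. Choose its weights with product $b_{oj}$ and with equal values of $\lambda_ew_e^2$, and set all other weights to zero. Then $R=0$ and

$$\mathcal E=\tfrac L2\sum_{o,j}(\pi_{oj}b_{oj}^2)^{1/L}\lesssim D^{-1/L}.$$

*Lower bounds.* Let $1/D\le\varepsilon\le\|\hat Y\|^2/8$, and consider a local minimum with $\mathcal E\le\varepsilon$. Then $\|F\|\ge\|\hat Y\|/2$. There are boundedly many active paths, so one of them has $\prod|w_e|\ge c$. Since $\lambda_ew_e^2\le2\varepsilon$, this path has $\prod\lambda_e\le C\varepsilon^L$.

By (4), the mean number of such paths in the whole network is $\lesssim D\varepsilon^L$, uniformly in $\varepsilon$. Take $\varepsilon=D^{-1/L}(\log d)^{-C'}$ with $C'$ large. Then w.h.p. there is no such path, which proves part 2.

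By Lemmas 1 and 3, w.h.p. each path is active in $\lesssim\tau^{M-1}$ local minima. So w.h.p. the number of minima with $\mathcal E\le\varepsilon$ is $\lesssim\tau^{M-1}D\varepsilon^L$. For $\varepsilon=(\tau/D)^{1/L}(\log d)^{-C'}$ and $C'$ large, this is $o(\mathcal N_0)$ by Theorem 1. This proves part 1. ∎

## V. ReLU Networks

Let $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, and let

$$F(W)=W_L\,\sigma(W_H\cdots\sigma(W_1X)).$$

The loss and the coefficients are as before. Call a local minimum *smooth* if no active neuron has preactivation zero on any sample.

Let $\tilde X$ be obtained by applying $\sigma$ to $X$ entrywise $H$ times. We assume that some $m$ of its rows form an invertible matrix $\tilde X_J$, and that neither $\tilde X_J$ nor $Y\tilde X_J^{-1}$ has a zero entry. For $m\le d_x$, this holds for almost all data if $\alpha>0$, and for almost all data with positive inputs if $\alpha=0$.

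**Theorem 3.** *With high probability, the number of smooth local minima is $\approx\tau^{md_y}$. The number of all local minima is*

$$\lesssim\min_{S\text{ a cover}}\ \prod_{i\in S}d_i^{\,d_ym^{L-i}} .$$

*In particular, for $H=2$ and $d_2\le d_1$, the number of all local minima is $\approx d_2^{md_y}$.*

*Proof. Upper bounds.* Partition the weight space of each subnetwork into finitely many smooth semialgebraic manifolds on which $F$ is polynomial [19]. By Lemma 1, almost surely each subnetwork has finitely many local minima, with a bound that depends only on its widths and the data. All local minima are therefore strict.

Positive homogeneity of $\sigma$ gives (1). It also gives Proposition 2 with $I=0$, on taking $\theta\ge0$.

Near a smooth minimum, the output of the active subnetwork is one of finitely many polynomials. Each is a sum over paths and so satisfies (3). Lemma 1 and the proof of Proposition 1 give $k_i\le md_y$.

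At an arbitrary minimum, the rescaling $W(x)$ changes the preactivations of layer $i+1$ by a linear function of $x$ with values in $\mathbb R^{k_{i+1}\times m}$, where $k_L=d_y$. The loss is affine on the kernel of this function, so strictness forces the kernel to be zero. Thus $k_i\le mk_{i+1}$, and hence $k_i\le d_ym^{L-i}$. Both upper bounds now follow from Lemma 3.

*Lower bound.* It suffices to prove Lemma 4 with $I=0$, $\mathcal F=\mathbb R^{d_y\times m}$ and $B=Y\tilde X_J^{-1}$, since Section III-C then applies unchanged.

At the limiting solution the first $H$ weights of each path are positive. A path from input $j$ therefore contributes $c_a\tilde X_j$ to its output, and none of its preactivations vanishes. So the output of the subnetwork is polynomial nearby. The first two steps of the proof of Lemma 4 give a nondegenerate minimum $V$ of the subnetwork, with $V$ and $Z=(F(V)-Y)/p$ bounded.

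Now perturb all weights by a vector of norm $\varepsilon$. Let $h$ be its part in the subnetwork, and let $y_u,z_u$ be the weights joining an outside neuron $u$ to the subnetwork. The function $\sigma$ is Lipschitz and $\sigma(0)=0$. By induction over the layers, the output of $u$ is at most $C\|y_u\|+O(\varepsilon^2)$, and the output of the network differs from $F(V+h)$ by at most

$$C\sum_u\|y_u\|\|z_u\|+O(\varepsilon^3).$$

Here $C$ does not depend on $d$, although the error terms may.

For small $\varepsilon$ we have $\|F(V+h)-Y\|/p\le\|Z\|+1$. The outside neurons can therefore lower the rescaled squared error by at most $C'\sum_u\|y_u\|\|z_u\|+O(\varepsilon^3)$. For large $A$, condition 3 shows that half of their penalty outweighs this sum. The other half, together with the positive definite Hessian in $h$, outweighs the cubic error. Hence $V$ is a local minimum of the whole network, and it is smooth. ∎

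## VI. Small Perturbations of Ordinary $L_2$ Regularization

The lower bounds so far use coefficients close to zero. A second model suggested in [1, Remark 2] adds a random perturbation to a common coefficient. We take $\lambda_e=\lambda+\varepsilon\rho_e$, with $\lambda>0$ and independent $\rho_e$ uniform on $[0,1]$, and return to linear networks of equal width $d$.

For $\varepsilon=0$, a stationary point satisfies $W_{i+1}^\top W_{i+1}=W_iW_i^\top$. Hence

$$W_i=Q_i\Delta Q_{i-1}^\top,$$

where $\Delta$ is a positive diagonal $r\times r$ matrix and each $Q_i$ has orthonormal columns. Assume $r\ge1$. Keeping $Q_0$ and $Q_L$ fixed and varying $Q_1,\dots,Q_H$ gives a flat manifold $\mathcal O$ of stationary points. On it the perturbed loss is a constant plus $\varepsilon\Phi$, where

$$\Phi=\tfrac12\sum_e\rho_ew_e^2 .$$

Let $\mathcal N(\mathcal O)$ be the number of local minima of $\Phi$ on $\mathcal O$. Suppose that, for $\varepsilon=0$, the Hessian of the loss is positive definite in the directions normal to $\mathcal O$. Then Lemma 1 and the Implicit Function Theorem show that $\mathcal N(\mathcal O)$ is the number of local minima of $\mathcal L^\Lambda$ near $\mathcal O$ for all sufficiently small $\varepsilon>0$.

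We view the rows $q$ of each $Q_i$ as column vectors, and call $qq^\top$ the *square* of $q$.

**Theorem 4 (Breaking up a flat minimum).** *Let $K=r(r+1)/2$. Suppose that the diagonal entries of $\Delta$ are distinct, that any $r$ rows of $Q_0$ are independent, and that the squares of its rows span the symmetric $r\times r$ matrices. Then*

$$c\,d^{KH/2-K(K+d_x+d_y)}\le\mathbb E\,\mathcal N(\mathcal O)\lesssim d^{K\lfloor H/2\rfloor}.$$

The hypotheses hold, for instance, when $XX^\top$ is the identity, $d_x\ge K$ and $Y$ is generic. In that case the columns of $Q_0$ are singular vectors of $YX^\top$.

*Proof. Upper bound.* Multiplying the nonzero rows $q_u$ of $Q_i$ by $\sqrt{1+x_u}$ stays in $\mathcal O$ if $\sum x_uq_uq_u^\top=0$. Since $\Phi$ is affine in $x$, a strict minimum has $k_i\le K$. The splitting in Proposition 2 also stays in $\mathcal O$. The argument of Section III-A now applies.

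For the lower bound we construct minima with $K$ active neurons in every hidden layer.

*Step 1: Frames.* A *frame* is a $K\times r$ matrix with orthonormal columns for which the squares of the rows form a basis of the symmetric matrices. These squares sum to the identity, so the lines spanned by the rows determine their lengths. The $K$ lines are thus local coordinates on the manifold of frames.

Call two frames $Q,Q'$ *linked* if

$$(Q'\Delta Q^\top)_{uv}=0\quad\text{whenever }v-u\in\{1,\dots,r-1\}\pmod K.\tag{10}$$

For generic lines of $Q$, equations (10) determine the lines of $Q'$. Each $r\times r$ block of $Q'\Delta Q^\top$ on cyclically consecutive indices is then triangular with nonzero diagonal. It follows that the lines of $Q'$ determine those of $Q$, so the correspondence between the two configurations of lines is birational.

We can therefore choose matrices $U,U'$ satisfying (10) such that, in each of them, any $r$ rows are independent and the squares form a basis. Their columns need not yet be orthonormal. Using the leading triangular block, rescale the rows and columns of $U'\Delta U^\top$ until it is close to $\operatorname{diag}(\Delta,0)$. The entries of $\Delta$ are distinct, so by the Implicit Function Theorem a further rescaling of the first $r$ rows makes the nonzero singular values exactly those of $\Delta$.

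The singular value decomposition $Q'\Delta Q^\top$ of this matrix gives a linked pair of frames, because $Q,Q'$ differ from $U,U'$ only by row scalings and changes of basis. All nearby lines of $Q$ also give linked pairs.

Place linked pairs in layers $(1,2),(3,4),\dots$, using as many as fit in layers $1,\dots,H-1$. Place arbitrary frames in the remaining hidden layers. Layers $i-1$ and $i+1$ never belong to one pair. By a generic choice we may thus assume that, for $1\le i<H$, any $r$ of the rows of $Q_{i-1}$ and $Q_{i+1}$ taken together are independent. Call this configuration the *base point*.

*Step 2: A minimum of the subnetwork.* Call a hidden layer *free* if it is not the second layer of a pair. Near the base point, use the following coordinates: the vector $x_0$ of the weights in (10), and the lines $x_1,\dots,x_g$ of the free layers, in increasing order. Thus $x_g$ belongs to layer $H$.

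Let the $j$th free layer have base rows $q_u$, and let the preceding layer have base rows $\bar q_v$. Let $\Pi_u$ be the orthogonal projection on $q_u^\perp$. Choose numbers $\hat\rho_{uv}$ with

$$\sum_v\hat\rho_{uv}\,\Delta\bar q_v\bar q_v^\top\Delta=\Pi_u+C\Delta^2 .$$

This is possible because the squares of the $\bar q_v$ span. Since those squares sum to the identity, we can make every $\hat\rho_{uv}$ positive by increasing $C$.

The function $\Psi_j=\frac12\sum\hat\rho_ew_e^2$, summed over the edges entering this layer, depends only on $x_0,\dots,x_j$. With the earlier coordinates at their base values, the term $C\Delta^2$ contributes a constant. So $\Psi_j$ has a nondegenerate minimum in $x_j$ at the base point.

Put $t=d^{-1/(2K-r+1)}$. For a small constant $\eta$, put $s_0=1$, $s_j=\eta^jt$ for $1\le j<g$, and $s_g=\eta^g/d$. Require the coefficients of the subnetwork to lie in the following ranges.

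| Edges | Range of $\rho_e$ |
|---|---|
| those in (10) | $[1/2,1]$ |
| those entering the $j$th free layer | $s_j[\hat\rho_e,\hat\rho_e+\eta]$ |
| other edges within a linked pair | $[0,\eta s_{g-1}]$ |
| those of $W_L$ | $[0,\eta s_g]$ |

Let $\Psi_0$ be the part of $\Phi$ from the first row of the table. Then

$$s_j^{-1}\partial_{x_j}\Phi=\partial_{x_j}\Psi_j+O(\eta)\qquad(0\le j\le g)$$

in the $C^1$ norm. The leading system has a block triangular Jacobian with positive definite diagonal blocks. For small $\eta$, there is therefore a critical point within $O(\eta)$ of the base point.

Scale the $j$th block of rows and columns of its Hessian by $s_j^{-1/2}$. The result is within $O(\sqrt\eta)$ of a uniformly positive definite block diagonal matrix. So the critical point is a nondegenerate minimum. The equation for $j=0$ also gives $x_0=O(t)$. Hence $\rho_ew_e=O(t)$ on every edge, and $\rho_ew_e=O(1/d)$ on $W_H$ and $W_L$.

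*Step 3: Outside neurons.* Let $\Gamma_i=Q_i^\top\partial\Phi/\partial Q_i$ be the Lagrange multiplier for the orthonormality of $Q_i$. By Step 2, $\Gamma_i=O(t)$ and $\Gamma_H=O(1/d)$.

Extend the minimum by zero rows. It remains critical on $\mathcal O$. Each outside neuron in layer $i$ adds to the Hessian one diagonal block

$$\sum_v\rho_v\,\Delta q_vq_v^\top\Delta-\Gamma_i,$$

where $v$ runs over its neighbors in the subnetwork.

For $i<H$ there are at least $2K$ neighbors, and any $r$ of their rows are independent. The block is therefore positive definite if $r$ of the $\rho_v$ exceed a large constant times $t$. This fails with probability $O(t^{2K-r+1})=O(1/d)$. For $i=H$ it suffices that all $K$ incoming coefficients exceed a large constant times $1/d$, which also fails with probability $O(1/d)$.

These sufficient conditions involve disjoint sets of edges, none of them inside the subnetwork. All of them hold with probability at least $(1-C/d)^{Hd}\ge c$.

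*Step 4: Counting.* The conditions in the table hold with probability at least $c\,t^n d^{-K^2-Kd_y}$, where

$$n=Kd_x+K^2(H-2)-K(r-1)\Big\lfloor\frac{H-1}2\Big\rfloor\le Kd_x+\frac{KH}2(2K-r+1).$$

There are $\binom dK^H$ subnetworks of width $K$, and they give distinct minima. Summing over them and using $t\ge1/d$ gives the lower bound. ∎

## VII. Conclusions and Discussion

*Number of Minima and Saddles.* In the ensemble of [1], the number of local minima is polynomial in the width, with an explicit exponent. Each unit of index multiplies the count by $\tau$, up to logarithms. The stationary points of any bounded index are therefore a vanishing fraction of the total, and the scarcity of high indices observed in [1] does not persist at large width.

*Good and Bad Minima.* Theorem 2 establishes a form of the band picture of [2] for an actual network loss. Bad minima exist, the origin being one, but they are a vanishing fraction. A typical minimum has excess loss tending to zero, yet larger than that of the global minimum by the diverging factor $\tau^{1/L}$, up to logarithms.

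*Removing Flat Minima.* A random regularization makes minima isolated at the price of making them numerous. By Theorem 4, this happens on average in deep networks even for arbitrarily small perturbations of ordinary weight decay.

*Open Questions.* Our estimates keep the depth, the index and the data fixed, and they do not identify the powers of $\log d$. We do not know the exponent for all minima of ReLU networks when $H\ge3$, or the typical rather than mean count in Theorem 4. It is also open whether gradient descent ends in the band of Theorem 2 or below it.
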